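# Inter-airline Equity Can Be Free and Still Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Airport scheduling interventions move flights out of congested periods, and an equitable intervention spreads the resulting displacement among the airlines in proportion to their traffic. Jacquillat and Vaze identified conditions under which this costs no efficiency. We study what a polynomial-time method can guarantee without those conditions, in the model with per-period limits, no connections, and an unrestricted number of airlines. For every $\varepsilon>0$, it is NP-hard to tell whether some efficient schedule of $F$ flights gives all airlines the same displacement per flight, or every schedule gives some airline more than $(\log F)^{1-\varepsilon}$ times the efficient average. This holds with equal flight valuations, unit capacities, a fixed aggregate schedule, and a price of equity of zero. The exponent is optimal: a deterministic algorithm approximates the largest airline disutility within $O(\log 2\delta)$, where $\delta$ is the displacement limit. For $\delta=1$ and equal valuations, the best possible ratio is exactly 2 unless P = NP, and it is NP-hard to decide whether efficiency and equity can be optimized together.

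*Keywords:* airport demand management, inter-airline equity, hardness of approximation, linear programming

## 1. Introduction

When requests exceed an airport's capacity, a coordinator must decide whose flights to move. In the absence of connections, minimizing total displacement is a transportation problem. That problem can have many optimal solutions, which may treat the airlines very differently. This paper shows that finding a fair one is hard even approximately, and determines the attainable guarantee almost exactly. We review work on equitable airport scheduling (Section 1.1) and on min-max allocation (Section 1.2), and then state our contributions (Section 1.3).

### 1.1. Equity in Airport Scheduling

Jacquillat and Vaze (2015, 2018) measure an airline's disutility by its average displacement per flight and minimize these disutilities lexicographically. The 2015 paper proves two results for one-period displacements, equal valuations and no connections. A schedule that is both efficient and equitable exists if capacity covers demand over every three consecutive periods, and also if all airlines have proportional request profiles. Their experiments at JFK Airport find little or no conflict between the two objectives.

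Zografos and Jiang (2019) and Fairbrother et al. (2020) develop related integer programs for slot-controlled airports. Bertsimas et al. (2011) bound the efficiency lost to fairness in general allocation problems. None of this work establishes how much equity can be guaranteed in polynomial time. To our knowledge, no growing lower bound and no logarithmic guarantee was known for the model studied here.

### 1.2. Approximability of Min-max Allocation

The closest lower bound concerns assignment under $K$ cost scenarios. That problem cannot be approximated within $\log^{1-\varepsilon}K$ unless NP has quasi-polynomial algorithms (Kasperski and Zieliński, 2009). It allows arbitrary costs, and one decision may be charged to many scenarios. The bound does not transfer to our setting, where costs are distances on a line and each flight is charged to one airline.

On the algorithmic side, Bandyapadhyay et al. (2023) study min-max matching with two groups. Balasubramanian et al. (2026) round fractional matchings with logarithmic error in each color class, but their matchings may leave vertices unmatched, which here would cancel flights.

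Our reduction passes through a problem on trees whose nodes are divided into groups. When each group is a whole level, this is the fire containment problem of Chalermsook and Chuzhoy (2010), which has a constant-factor approximation (Adjiashvili et al., 2019). We show that smaller groups make it much harder.

Several of our tools have precedents. Chuzhoy and Naor (2006) use nested time intervals for hardness of machine minimization. The disagreement of projected label lists follows Feige (1998) and Moshkovitz (2015). Our algorithm combines a covering view of scheduling, as in Bansal and Pruhs (2014), with rounding in cost order, as in Shmoys and Tardos (1993).

### 1.3. Contributions

All results concern per-period limits without connections, with the number of airlines part of the input.

- *A nearly logarithmic lower bound.* The largest airline disutility is NP-hard to approximate within $(\log F)^{1-\varepsilon}$, even when every equitable schedule is efficient and the aggregate schedule is given (Proposition 3). We also obtain lower bounds that grow with $\delta$ when $\delta$ is a large fixed constant.

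- *A nearly matching algorithm.* We give an $O(\log 2\delta)$-approximation for arbitrary valuations. With equal valuations and a given aggregate schedule, the same ratio is attainable among efficient schedules (Proposition 4).

- *The exact threshold for one-period displacements.* With $\delta=1$ and equal valuations, ratio 2 is attainable and any smaller ratio is NP-hard. Unless P = NP, the two sufficient conditions of Jacquillat and Vaze cannot be completed to a characterization checkable in polynomial time (Propositions 5 and 6).

### 1.4. Outline

Section 2 defines the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats one-period displacements, and Section 6 concludes. The Appendix constructs the trees used in Section 3.

## 2. Model of Scheduling Interventions

### 2.1. Formulation

**Inputs.** There are $T$ periods and $F$ flights. Period $t$ has integer capacity $\lambda_t$. Flight $i$ requests period $t_i$ and has a positive integer valuation $v_i$; "equal valuations" means $v_i=1$. Airline $a$ owns a nonempty set $\mathcal F_a$ of flights, and these sets partition the flights. We write $\mathcal D_t=\{i:t_i=t\}$. The displacement limit is an integer $\delta\ge1$.

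**Variables.** A schedule assigns each flight a period $s_i$. It is *feasible* if it respects the capacities and $|s_i-t_i|\le\delta$ for all $i$. We assume that a feasible schedule exists, and let $\delta^*$ be the smallest limit for which one does.

**Objectives.** Define

$$U_a=\sum_{i\in\mathcal F_a}v_i|s_i-t_i|,\qquad \sigma_a=\frac{U_a}{|\mathcal F_a|},\qquad \Delta=\sum_aU_a,\qquad \Phi=\max_a\sigma_a .$$

A feasible schedule is *efficient* if $\Delta$ takes its minimum value $\Delta^*$. It is *equitable* if the vector $(\sigma_a)$, sorted in nonincreasing order, is lexicographically smallest. The price of equity is zero if some schedule has both properties.

Every feasible schedule has $\Phi\ge\Delta^*/F$. We call a feasible schedule *ideal* if $\sigma_a=\Delta^*/F$ for every $a$. An ideal schedule is both efficient and equitable.

### 2.2. Performance Guarantees

Problem (EQ) seeks an equitable schedule. In the solution architecture of Jacquillat and Vaze, the capacities are set to a previously computed aggregate schedule, so that $\sum_t\lambda_t=F$, and the constraint $\Delta\le(1+\rho)\Delta^*$ is added. Following them, we call this Problem $\widehat{\mathrm{P3}}(\rho)$.

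A *$C$-approximation* for either problem satisfies its constraints and has $\Phi$ at most $C$ times the optimum. This concerns only the first lexicographic objective, so our lower bounds also apply to the full objective. Logarithms are to base 2.

## 3. A Lower Bound on Attainable Equity

We first state a result about trees (Section 3.1). We then encode a tree as a day of flights (Section 3.2) and choose the parameters (Section 3.3).

### 3.1. An Auxiliary Problem on Trees

A *grouped tree* of height $h\ge1$ is a rooted tree whose nodes have depth at most $h$, together with disjoint sets of non-root nodes called *groups*. All nodes of a group have the same depth. Nodes of depth $h$ are *terminals*.

A *selection* is a set of grouped nodes, and its *load* is the largest number of nodes that it takes from one group. A node is *alive* if neither it nor any ancestor is selected. A *cut* is a selection that leaves no terminal alive.

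A *label cover* instance $\mathcal G$ consists of a bipartite multigraph without isolated vertices, with edge set $E$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to that of its right end. We write $\operatorname{val}(\mathcal G)$ for the largest fraction of edges that a labeling satisfies, and $d$ for the maximum degree.

Proposition 1, proved in the Appendix, turns a gap in value into a gap in load.

**Proposition 1.** *Let $k,K\ge2$ and $R\ge1$ be integers with $K^R\ge k$, and put*

$$\Lambda=(R-1)\log|E|+R\log d+RKk\log k\,\log|\Sigma|. \tag{1}$$

*There is a grouped tree, with bounds $D_j\ge1$ on the number of children of a node of depth $j$, such that $D_0=|E|$, $\prod_{j=1}^{h-1}(k+2)D_j=2^{O(\Lambda)}$, and:*

*(a) if $\operatorname{val}(\mathcal G)=1$, some cut has load at most 1;*

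*(b) if $\operatorname{val}(\mathcal G)<1/(2K^2k^2)$, every cut has load at least $k$.*

*The tree can be constructed in time polynomial in the size of $\mathcal G$ and in $2^\Lambda$.*

### 3.2. From Trees to Flight Schedules

Consider one excess flight followed by a long run of fully booked periods. Some delayed flight must carry the excess across each of those periods. Proposition 2 arranges ownership so that sharing this task fairly amounts to finding a cut of small load.

Call an instance *plain* if all capacities and valuations equal 1, $T=F$, $\delta=\delta^*$, and every equitable schedule is efficient. A plain instance has only one aggregate schedule, and its price of equity is zero.

**Proposition 2.** *Given a grouped tree with child bounds $D_j\ge1$ and an integer $C\ge1$, define*

$$m_h=4C+1,\qquad m_j=(2C+2)D_j\,m_{j+1}\quad(0\le j<h).$$

*For any $\delta\ge2m_1+1$, one can construct in time polynomial in $D_0$ and $\delta$ a plain instance with limit $\delta$ such that:*

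*(a) if some cut has load at most 1, an ideal schedule exists;*

*(b) if every cut has load at least $2C$, every feasible schedule has $\Phi>C\Delta^*/F$.*

**Proof.** *Blocks.* A node of depth $j$ receives a *block* of $(2C+2)m_j$ consecutive periods. The block consists of an *approach* of $m_j$ periods, an *interior* of $m_j$ periods, and a *buffer* of $2Cm_j$ periods, in that order. Its first period is the node's *head*. The blocks of the node's children are placed consecutively from the start of its interior, where they fit by the definition of $m_j$.

Each period of the root's block is requested by one flight. We assign owners, and give each airline a *quota* $B_a$, as follows.

- Each group of depth $j$ is an airline with quota $2m_j$. It owns the flights at the heads of its nodes.
- The flights in the interior of each terminal belong to one new airline with quota 2.
- Every other period is a *filler*. Its flight belongs to a new airline with quota 2.

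Let $\mathcal A_0$ be the set of these airlines. All their quotas are at most $\delta-1$.

*The day.* Introduce one more airline $z$. The day has five consecutive parts:

1. Periods $1,\dots,\delta$. Airline $z$ requests $\delta+1$ *peak flights* in period 1, and the other periods are empty.
2. The root's block.
3. For each $a\in\mathcal A_0$, a *segment* of $B_a+1$ periods with one request each. The second flight belongs to $a$ and the others to $z$.
4. One empty period.
5. Padding periods with one request each.

Call the periods and flights of parts 2 and 3 *relay* periods and flights, and let $n_0$ be their number. Put

$$\Delta_0=\frac{\delta(\delta+1)}2+n_0,\qquad B_z=\Delta_0-\sum_{a\in\mathcal A_0}B_a .$$

The length of part 3 ensures that $B_z\ge1$. Let $M$ be the number of flights in parts 1–3. Choose the padding so that $|\mathcal F_a|=MB_a$ for every airline, including $z$. Then $T=F=M\Delta_0$. The root's block has length $(2C+2)^2D_0m_1$, so the instance has size polynomial in $D_0$ and $\delta$.

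*Efficient schedules.* The peak flights cannot be accommodated with a limit below $\delta$. With limit $\delta$, they occupy exactly periods $1,\dots,\delta+1$.

Say that flight $i$ *spans* period $t$ if $t_i\le t<s_i$. If $t$ is a relay period, then $t+1$ flights request periods $1,\dots,t$, so some flight spans $t$. It is not a peak flight, because $t\ge\delta+1$. Hence the relay flights span all relay periods, and $\Delta\ge\Delta_0$.

Conversely, partition the relay periods into intervals of length at most $\delta$. Move the first flight of each interval to the period just after that interval. Place the peak flights in periods $1,\dots,\delta+1$, and move nothing else. This *partition schedule* is feasible and has $\Delta=\Delta_0$. Therefore

$$\delta^*=\delta,\qquad \Delta^*=\Delta_0,\qquad \Delta^*/F=1/M .$$

Now take any feasible schedule, and an inclusion-minimal set of relay flights spanning all relay periods. Order these flights by request. The first requests period $\delta+1$. By minimality, each spans all periods from its own request until just before the next one's, and the last spans the remaining relay periods. Their requests thus define a partition schedule in which no $U_a$ is larger than before. If the original schedule was inefficient, some $U_a$ strictly decreases. Every equitable schedule is therefore efficient, and the instance is plain.

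*Proof of (a).* Take a cut of load at most 1, and drop every selected node that has a selected proper ancestor. For each selected node, form one interval from its approach and interior. These intervals are disjoint and contain the interiors of all terminals. Each charges a group airline exactly its quota, and no airline is charged twice.

Every remaining period of the root's block is a filler or the head of a grouped node. Such a head follows a filler, namely the last period of its parent's approach or of a sibling's buffer. That filler also remains, because each interval formed so far is followed by a buffer period and not by a head. Pair each remaining head of a grouped node with the preceding filler, and make the other fillers singletons. So far every $a\in\mathcal A_0$ is charged $B_a-g_a$, for some integer $0\le g_a\le B_a$.

If $g_a=0$, make the segment of $a$ one interval, which is charged to $z$. Otherwise, form an interval of length $g_a$ starting at the segment's second period, and make its other periods singletons. Now $U_a=B_a$ for all $a\in\mathcal A_0$. Since the total is $\Delta_0$, we also have $U_z=B_z$. Every $\sigma_a$ equals $1/M$, so the schedule is ideal.

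*Proof of (b).* Suppose that a feasible schedule has $\Phi\le C/M$, so that $U_a\le CB_a$ for all $a$. Select each grouped node whose head flight is delayed by more than $m_j$, where $j$ is its depth. A group airline has $U_a\le2Cm_j$, so this selection has load less than $2C$. It remains to show that it is a cut.

Consider the $4C+1$ interior periods of a terminal $w$. The airline that owns them spans at most $2C$ of them. Earlier flights of other airlines with quota 2 move by at most $2C$, so they can span only the first $2C$. Some interior period is therefore spanned by the head flight of a grouped node $w'$, say of depth $j$.

That flight moves by at most $2Cm_j$, so it spans only periods of the block of $w'$. Hence $w'$ is $w$ or an ancestor of $w$. The flight spans the whole approach of $w'$ and at least one more period, so $w'$ is selected. Thus no terminal is alive. □

### 3.3. Hardness of Approximation

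We use two reductions from 3SAT formulas of size $n$ to label cover. Both map satisfiable formulas to instances of value 1.

**(LC1)** For every fixed $\theta\in(0,1)$ and all large $n$, a polynomial-time reduction has $\log|\Sigma|=O((\log n)^\theta)$ and maps unsatisfiable formulas to value at most $(\log n)^{-5}$.

To obtain this, start from Moshkovitz and Raz (2010). They give soundness $\gamma$, size $n^{1+o(1)}\operatorname{poly}(1/\gamma)$ and $\log|\Sigma|=O(\gamma^{-c})$, for an absolute constant $c$. Dinur and Steurer (2014, Corollary 1.3) show that $r$-fold parallel repetition reduces value $\gamma$ to at most $(4\gamma)^{r/4}$. Take $\gamma=(\log n)^{-\theta/c}$ and a constant $r>20c/\theta$.

**(LC2)** For $0<\gamma\le1/2$, a reduction running in time $n^{O(\log(1/\gamma))}$ has $|\Sigma|,d\le\gamma^{-O(1)}$ and maps unsatisfiable formulas to value at most $\gamma$ (Raz, 1998; Feige, 1998).

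Let Gap$(C)$ be the problem of distinguishing plain instances that have an ideal schedule from plain instances in which every feasible schedule has $\Phi>C\Delta^*/F$. Proposition 3 is our main result.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that:*

*(i) for every $\varepsilon\in(0,1)$, Gap$\big((\log F)^{1-\varepsilon}\big)$ is NP-hard;*

*(ii) Gap$\big(c_0\log F/(\log\log F)^3\big)$ has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}\big(n^{O((\log\log n)^3)}\big)$;*

*(iii) for every sufficiently large fixed $\delta$, Gap$\big(c_0\sqrt{\log\delta}/\log\log\delta\big)$ is NP-hard on instances with that limit.*

**Proof.** Combine Propositions 1 and 2 with $k=2C$. Then $2m_1+1=2^{O(\Lambda)}$, and $F$ is polynomial in $|E|$ and $\delta$. In (i) and (ii) we take $\delta=2m_1+1$.

(i) Set $C=\lceil(\log n)^{1-\varepsilon/2}\rceil$, $R=\lceil4/\varepsilon\rceil$ and $K=\lceil k^{1/R}\rceil$. Use (LC1) with $\theta=\varepsilon/8$. For large $n$ we have $K\le k\le\log n$, so the soundness is below $1/(2K^2k^2)$. Since $K=O((\log n)^{\varepsilon/4})$, Equation (1) gives

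$$\Lambda=O\big(\log n+(\log n)^{1-\varepsilon/8}\log\log n\big)=O(\log n).$$

The reduction is thus polynomial, and $C\ge(\log F)^{1-\varepsilon}$ for large $n$.

(ii) Set $C=\lceil\log n\rceil$, $K=2$ and $R=\lceil\log k\rceil$. Use (LC2) with $\gamma=1/(9k^2)$. Then $\log|E|=O(C\log C)$ and $\Lambda=O(C\log^3C)$. The reduction has the stated running time, and $\log F=O(C\log^3C)$ gives the stated gap.

(iii) Set $R=1$ and $K=k$, and use (LC2) with $\gamma=1/(3k^4)$. Then $\Lambda=O(C^2\log^2 2C)$, independently of $n$. For a small enough $c_0$ and large $\delta$, the choice $C=\lceil c_0\sqrt{\log\delta}/\log\log\delta\rceil$ satisfies $2m_1+1\le\delta$. For fixed $\delta$ the reduction is polynomial. □

The value $\Delta^*$ is computable in polynomial time, and an ideal schedule meets every efficiency target. A $C$-approximation for (EQ), or for $\widehat{\mathrm{P3}}(\rho)$ with any $\rho\in[0,\infty]$, would therefore solve Gap$(C)$. Since $\delta<F$ in these instances, (i) also excludes the ratio $(\log\delta)^{1-\varepsilon}$. Partition schedules never move a flight earlier, so the bounds persist when only delays are allowed.

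## 4. A Nearly Matching Algorithm

### 4.1. Preliminaries

We use two standard facts. For an interval $I$ of periods, let $e(I)=\sum_{t\in I}(|\mathcal D_t|-\lambda_t)$ be its excess demand.

**(H)** Suppose that each flight has a window $W_i$, an interval containing $t_i$. A schedule respecting the capacities, with $s_i\in W_i$ for all $i$, exists if and only if every interval $I$ has at least $e(I)$ flights with $t_i\in I$ and $W_i\not\subseteq I$. This is Hall's theorem. Intervals suffice because any union of windows splits into disjoint intervals. The schedule is found by bipartite matching.

**(R)** Given a vector in $[0,1]^F$ and two laminar families of sets of flights, one can compute in polynomial time a 0–1 vector that rounds every coordinate, and the sum over every set in either family, to its floor or ceiling. This follows from the total unimodularity of the incidence matrix of two laminar families (Schrijver, 2003, Chapter 41).

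### 4.2. Rounding One Displacement Scale at a Time

Proposition 4 shows that the exponent in Proposition 3(i) is optimal. The algorithm chooses a window for each flight, treating each dyadic displacement scale separately.

**Proposition 4.** *Let $J=\lfloor\log\delta\rfloor+1$. There is a deterministic polynomial-time $18J$-approximation for (EQ) with arbitrary valuations, and for $\widehat{\mathrm{P3}}(0)$ with equal valuations.*

**Proof.** We treat a more general problem. Each flight must stay in an admissible interval $A(t_i)$, where $t\in A(t)\subseteq[t-\delta,t+\delta]$ and both endpoints of $A(t)$ are nondecreasing in $t$. Problem (EQ) is the case $A(t)=[t-\delta,t+\delta]\cap[1,T]$.

*Relaxation.* For a target $\varphi$, let $B_a=\lfloor\varphi|\mathcal F_a|\rfloor$. For $i\in\mathcal F_a$, introduce a variable $x_{is}\ge0$ for each $s\in A(t_i)$ with $v_i|s-t_i|\le B_a$. Require

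$$\sum_sx_{is}=1,\qquad \sum_ix_{is}\le\lambda_s,\qquad \sum_{i\in\mathcal F_a}\sum_sv_i|s-t_i|\,x_{is}\le B_a. \tag{2}$$

The optimal value of $\Phi$ is a multiple of $1/\prod_a|\mathcal F_a|$ and is at most $\delta\max_iv_i$. Bisection over these multiples finds, in polynomial time, a target $\varphi$ no larger than the optimum for which (2) has a solution $x$.

*Rounding.* For $j=1,\dots,J$, put

$$y_{ij}=\sum_{s:\,|s-t_i|\ge2^{j-1}}x_{is},\qquad Y_{ij}=\min\{1,\,4Jy_{ij}\}.$$

For each $j$ separately, use (R) to round $(Y_{ij})_i$ to $(\widehat Y_{ij})_i$. The first laminar family consists of the prefixes of the list of all flights sorted by request. The second consists, for each airline, of the prefixes of its flights with $Y_{ij}>0$ sorted by nonincreasing valuation.

For $0\le j\le J$, let $W_i^j=A(t_i)\cap[t_i-2^j+1,\ t_i+2^j-1]$. Give flight $i$ the window $W_i^j$ for the largest $j$ with $\widehat Y_{ij}=1$. If there is no such $j$, give it $W_i^0=\{t_i\}$.

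*Feasibility.* Fix an interval $I$, and let $N_j=\{i:W_i^j\subseteq I\}$. Then $N_0$ is the set of flights requested in $I$, and $N_0\supseteq\dots\supseteq N_J$. Each $N_j$ is consecutive in request order, because the endpoints of $W_i^j$ are nondecreasing in $t_i$. For an array $f$, write

$$Q(f)=\sum_{j=1}^J\ \sum_{i\in N_{j-1}\setminus N_j}f_{ij}.$$

Each flight occurs in at most one term. A term with $\widehat Y_{ij}=1$ corresponds to a flight whose window leaves $I$. By (H), it suffices to prove $Q(\widehat Y)\ge e(I)$.

The solution $x$ sends at least $e(I)$ units from $N_0$ to periods outside $I$. A flight in $N_J$ sends nothing, since $W_i^J=A(t_i)$. A flight in $N_{j-1}\setminus N_j$ must move by at least $2^{j-1}$ to leave $I$, so it sends at most $y_{ij}$. Hence $Q(y)\ge e(I)$.

Let $b$ be the number of terms of $Q(Y)$ that equal 1. Rounding preserves these terms, so we are done if $b\ge e(I)$. Otherwise the other terms have $y$-sum at least $e(I)-b\ge1$, and

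$$Q(Y)\ge b+4J\,(e(I)-b)\ge e(I)+4J-1 .$$

Each inner sum of $Q$ is a signed sum of four prefix sums, so rounding changes it by less than 4. Thus $Q(\widehat Y)>e(I)-1$. Since $Q(\widehat Y)$ is an integer, it is at least $e(I)$.

*Cost.* Fix an airline $a$ and a scale $j$. Every $i\in\mathcal F_a$ with $Y_{ij}>0$ has $v_i2^{j-1}\le B_a$, by the choice of variables in (2). Every prefix sum in valuation order changes by less than 1. Summation by parts therefore gives

$$\sum_{i\in\mathcal F_a}v_i(\widehat Y_{ij}-Y_{ij})\le 2^{1-j}B_a .$$

Summing a geometric series also gives $\sum_j2^jy_{ij}\le4\sum_s|s-t_i|x_{is}$. Any schedule within the windows consequently has

$$U_a\le\sum_{j=1}^J2^j\sum_{i\in\mathcal F_a}v_i\widehat Y_{ij}\le 16JB_a+2JB_a .$$

Hence $\Phi\le18J\varphi$.

*Problem $\widehat{\mathrm{P3}}(0)$.* Here every period is filled to capacity. The net number of flights moving forward across the boundary between $t$ and $t+1$ is thus $n_t=e([1,t])$, with $n_0=n_T=0$. With equal valuations, $\Delta\ge\sum_t|n_t|$. Equality holds exactly when forward crossings occur only where $n_t>0$ and backward crossings only where $n_t<0$.

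Assigning flights to periods in request order attains equality. It also minimizes the largest displacement, so it is feasible. The efficient schedules are therefore those in which a flight requested at $t$ stays in

$$A(t)=[t-\delta,t+\delta]\cap\big[\max\{s\le t:n_{s-1}\ge0\},\ \min\{s\ge t:n_s\le0\}\big].$$

Both endpoints are nondecreasing in $t$, so the preceding argument applies. □

## 5. The Case of One-period Displacements

We now assume $\delta=1$ and equal valuations, as in the two propositions of Jacquillat and Vaze (2015). Proposition 5 improves the guarantee for this case.

**Proposition 5.** *With $\delta=1$ and equal valuations, (EQ) has a polynomial-time 2-approximation.*

**Proof.** Solve (2) as before. Write $y_i=y_{i1}$ and $y(\mathcal D_t)=\sum_{i\in\mathcal D_t}y_i$, and let $\mu_t=\lfloor y(\mathcal D_t)+1/2\rfloor$.

For an interval $I$, the set $N_0\setminus N_1$ is a union of at most two sets $\mathcal D_t$, and their $y$-sums total at least $e(I)$. Since $\mu_t>y(\mathcal D_t)-1/2$, the corresponding integers $\mu_t$ also total at least $e(I)$. By (H), it suffices to allow $\mu_t$ flights of each $\mathcal D_t$ to move.

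Let $Y_i=\min\{1,2y_i\}$, and suppose that $b$ flights of $\mathcal D_t$ have $Y_i=1$. If $b\ge\mu_t$, then $Y(\mathcal D_t)\ge\mu_t$. If $b\le\mu_t-1$, then

$$Y(\mathcal D_t)\ge b+2(\mu_t-\tfrac12-b)\ge\mu_t .$$

Apply (R) to $Y$ with the two partitions $\{\mathcal D_t\}$ and $\{\mathcal F_a\}$. This selects at least $\mu_t$ flights in each period and at most $2B_a$ flights of each airline. A feasible schedule moving only these flights has $\Phi\le2\varphi$. □

Proposition 6 shows that this ratio is optimal, and that a zero price of equity is hard to recognize.

**Proposition 6.** *With $\delta=\delta^*=1$, equal valuations and two flights per airline, it is NP-hard (i) to approximate (EQ) within any factor below 2, and (ii) to decide whether some schedule is both efficient and equitable.*

**Proof.** Given a CNF formula, create an airline for each occurrence of a literal. Give each literal a nonempty *chain* of consecutive periods with one request each. The chain contains one flight for each occurrence of that literal, and can be lengthened with flights of new dummy airlines. Each dummy airline has its second flight in a period of its own at the end of the day.

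For each variable, place in order an empty period, the chain of its positive literal, a peak period, the chain of its negative literal, and another empty period. The peak period is requested by both flights of a new airline. All periods so far have capacity 1.

For each clause with $c$ literals, add a period of capacity $c-1$, requested by the second flights of its $c$ occurrence airlines. Follow it by an empty period of capacity 1.

Every feasible schedule moves a flight from each clause and from each peak. It also moves all flights of at least one chain of each variable. Otherwise, an unmoved flight on each side of the peak would fill its period, and the flights strictly between the two would outnumber the periods available to them. In particular, $\Phi\in\{1/2,1\}$.

Conversely, any truth assignment gives a feasible schedule. For each variable, shift one peak flight and the chain of the false literal outward. Then delay any one flight of each clause.

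(i) If the assignment satisfies the formula, delay the flight of a true literal in each clause. No airline moves both flights, so $\Phi=1/2$. Conversely, given a schedule with $\Phi=1/2$, choose a fully moved chain for each variable and declare its literal false. A moved clause flight belongs to an airline whose chain flight is unmoved, so its literal is true. The optimum is thus $1/2$ if the formula is satisfiable, and 1 otherwise.

(ii) Given a 3CNF formula $\psi$, add a new positive literal $x_0$ to every clause. Give all chains the same length $q$, except that the chain of $\neg x_0$ has length $q+1$. The new formula is satisfiable, so the optimal value of $\Phi$ is $1/2$.

Among schedules with $\Phi=1/2$, all disutilities lie in $\{0,1/2\}$, so the equitable ones are those with the least $\Delta$. A joint optimum therefore exists if and only if some efficient schedule has $\Phi=1/2$.

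An efficient schedule moves exactly $q+1$ flights per variable and one per clause. Every assignment with $x_0$ false gives such a schedule, and no such schedule moves the whole chain of $\neg x_0$. By the correspondence in (i), an efficient schedule with $\Phi=1/2$ exists if and only if $\psi$ is satisfiable. □

## 6. Conclusion

A zero price of equity does not make equity computationally attainable. Without connections, the best polynomial-time guarantee on the largest airline disutility lies between $(\log\delta)^{1-\varepsilon}$ and $O(\log2\delta)$ when $\delta$ is part of the input, unless P = NP. Fixing the aggregate schedule or giving up efficiency does not remove the lower bound. For (EQ) with one-period displacements and equal valuations, the threshold is exactly 2.

These are worst-case results that use many airlines, so they are consistent with the good performance observed with four airline groups at JFK. The case of a large fixed $\delta$, where running time may depend arbitrarily on $\delta$, is not fully settled. There our bounds are $\Omega(\sqrt{\log\delta}/\log\log\delta)$ and $O(\log\delta)$.

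## Appendix

We prove Proposition 1 in three steps. Lemma 1 constructs a tree in which any selection of small load leaves a short list of labels alive.

Let $H=\lceil2k\ln|\Sigma|\rceil$. The *list tree* is the complete $k$-ary tree of depth $H$, in which the children of each node form a group. Each node $w$ has a list $L(w)\subseteq\Sigma$, and the root's list is $\Sigma$. To define the lists of the children of $w$, split $L(w)$ into $k$ possibly empty parts whose sizes differ by at most one. The $j$th child receives $L(w)$ with the $j$th part removed.

**Lemma 1.** *(a) Every leaf has $|L(w)|<k$. (b) For each $\ell\in\Sigma$, there is a selection of load at most 1 under which every alive node has $\ell$ in its list. (c) Every selection of load less than $k$ leaves some leaf alive.*

**Proof.** (a) A list of size $s\ge k$ loses at least $\lfloor s/k\rfloor\ge s/(2k)$ labels in the next step. A leaf list of size at least $k$ would thus have size at most $|\Sigma|e^{-H/(2k)}\le1$, a contradiction.

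(b) At each internal node whose list contains $\ell$, select the unique child whose list does not.

(c) Every alive internal node has an unselected child. □

Lemma 2 uses these lists to keep $K$ mutually inconsistent nodes alive. Choose a prime $p$ between $\max\{K,d\}$ and $2\max\{K,d\}$. For each right vertex $y$ of $\mathcal G$, map $\mathbb Z_p$ onto its incident edges as evenly as possible, so that each edge has at most $2p/\deg y$ preimages. For $\xi,\eta\in\mathbb Z_p$, the images $(e_1,\dots,e_K)$ of $\xi+\eta,\dots,\xi+K\eta$ form a *star* at $y$.

The *amplifier* has a root with one ungrouped child for each left vertex, and each such child is the root of a list tree. Consider a star together with leaves $w_1,\dots,w_K$, where $w_j$ lies in the list tree of the left end of $e_j$, such that the sets $\pi_{e_j}(L(w_j))$ are pairwise disjoint. For each such choice, create $K$ new ungrouped nodes, the $j$th being a child of $w_j$. We call these nodes *outlets* and the set of all $K$ a *test*. The tests partition the outlets.

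**Lemma 2.** *(a) If $\operatorname{val}(\mathcal G)=1$, some selection of load at most 1 leaves at most one outlet of each test alive. (b) If $\operatorname{val}(\mathcal G)<1/(2K^2k^2)$, every selection of load less than $k$ leaves all outlets of some test alive.*

**Proof.** (a) Take a labeling that satisfies all edges, and apply Lemma 1(b) in each list tree. If the $j$th outlet of a test at $y$ is alive, then $\pi_{e_j}(L(w_j))$ contains the label of $y$. By disjointness, this happens for at most one $j$.

(b) By Lemma 1(c), choose an alive leaf for each left vertex $x$, and let $L_x$ be its list. Say that edges $e=(x,y)$ and $e'=(x',y)$ *agree* if $\pi_e(L_x)\cap\pi_{e'}(L_{x'})\ne\emptyset$. Choose $y$ with probability proportional to its degree, and then two independent uniform edges at $y$. Let $P$ be the probability that they agree.

Label each left vertex $x$ by a uniform element of $L_x$. Independently, let each right vertex $y$ choose a uniform edge $e'=(x',y)$ and take as its label the image under $\pi_{e'}$ of a fresh uniform element of $L_{x'}$. Use arbitrary labels where lists are empty. By Lemma 1(a), the expected fraction of satisfied edges is at least $P/k^2$. Hence $P\le k^2\operatorname{val}(\mathcal G)$.

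Now choose $y$ as before and $\xi,\eta$ uniformly. For $j\ne j'$, the pair $(\xi+j\eta,\xi+j'\eta)$ is uniform on $\mathbb Z_p^2$. Thus $e_j$ and $e_{j'}$ agree with probability at most $4P$. The probability that some pair agrees is at most $2K^2k^2\operatorname{val}(\mathcal G)<1$. Some star therefore has no agreeing pair. With the chosen leaves, it defines a test whose outlets are all alive. □

The last step stacks amplifiers and makes the copies below a test share their groups. In the satisfiable case only one of these copies is needed at a time. In the unsatisfiable case all of them draw on the same allowance.

**Proof of Proposition 1.** Start with one amplifier. Make each outlet the root of a new copy, and continue until there are $R$ rounds. A node of round $r$ is a sequence $(o_1,\dots,o_{r-1},w)$, where the $o_j$ are outlets and $w$ is a non-root node of the amplifier. The height is $h=R(H+2)$, and the terminals are the sequences of $R$ outlets. The groups are the sets

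$$\tau_1\times\dots\times\tau_{r-1}\times G\quad(1\le r\le R)\qquad\text{and}\qquad\tau_1\times\dots\times\tau_R,$$

where the $\tau_j$ are tests and $G$ is a group of the amplifier. These sets are disjoint, and each lies at one depth.

(a) Let $S$ be the selection of Lemma 2(a). Select $(o_1,\dots,o_{r-1},w)$ whenever $w\in S$ and all the $o_j$ are alive under $S$. Also select each terminal whose $R$ outlets are all alive under $S$. Each test has at most one alive outlet, so the load is at most 1. If a terminal is not selected, its first outlet that is not alive under $S$ gives it a selected ancestor. The selection is therefore a cut.

(b) Suppose that a cut has load less than $k$. We find tests $\tau_1,\dots,\tau_R$ such that, for each $r$, no node of $\tau_1\times\dots\times\tau_r$ has a selected proper ancestor.

Given $\tau_1,\dots,\tau_{r-1}$, let $S$ consist of the grouped amplifier nodes $w$ such that $(o_1,\dots,o_{r-1},w)$ is selected for some $(o_1,\dots,o_{r-1})\in\tau_1\times\dots\times\tau_{r-1}$. Because these copies share their groups, $S$ has load less than $k$. Lemma 2(b) gives a test $\tau_r$ whose outlets are all alive under $S$. Outlets of earlier rounds are ungrouped and cannot be selected, so $\tau_r$ has the required property.

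The cut must then contain all $K^R\ge k$ terminals of the group $\tau_1\times\dots\times\tau_R$, a contradiction.

Finally, we bound the size. The root of an amplifier has at most $|E|$ children, and an internal node of a list tree has $k$. A leaf of a list tree has at most $Kdp^2k^{HK}$ outlets. Take these as the bounds $D_j$. Then

$$\sum_{j=1}^{h-1}\log\big((k+2)D_j\big)=(R-1)\log|E|+O(R\log d+RKH\log k)=O(\Lambda).$$

Enumerating the stars, tests and sequences constructs the tree in the stated time. □

## References

Adjiashvili, D., Baggio, A., Zenklusen, R., 2019. Firefighting on trees beyond integrality gaps. *ACM Transactions on Algorithms* 15(2).

Balasubramanian, S., Kalyanasundaram, B., Velauthapillai, M., 2026. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190.

Bandyapadhyay, S., Fomin, F.V., Inamdar, T., Panolan, F., Simonov, K., 2023. Socially fair matching: Exact and approximation algorithms. *Proceedings of WADS*.

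Bansal, N., Pruhs, K., 2014. The geometry of scheduling. *SIAM Journal on Computing* 43(5).

Bertsimas, D., Farias, V., Trichakis, N., 2011. The price of fairness. *Operations Research* 59(1).

Chalermsook, P., Chuzhoy, J., 2010. Resource minimization for fire containment. *Proceedings of SODA*.

Chuzhoy, J., Naor, J., 2006. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM* 53(5).

Dinur, I., Steurer, D., 2014. Analytical approach to parallel repetition. *Proceedings of STOC*. arXiv:1305.1979.

Fairbrother, J., Zografos, K.G., Glazebrook, K.D., 2020. A slot-scheduling mechanism at congested airports that incorporates efficiency, fairness, and airline preferences. *Transportation Science* 54(1).

Feige, U., 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Jacquillat, A., Vaze, V., 2015. Inter-airline equity and airline collaboration in airport scheduling interventions. Working paper.

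Jacquillat, A., Vaze, V., 2018. Interairline equity in airport scheduling interventions. *Transportation Science* 52(4).

Kasperski, A., Zieliński, P., 2009. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters* 109(5).

Moshkovitz, D., 2015. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11.

Moshkovitz, D., Raz, R., 2010. Two-query PCP with subconstant error. *Journal of the ACM* 57(5).

Raz, R., 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

Schrijver, A., 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Shmoys, D.B., Tardos, É., 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.

Zografos, K.G., Jiang, Y., 2019. A bi-objective efficiency-fairness model for scheduling slots at congested airports. *Transportation Research Part C* 102.
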